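# Almost Everywhere Convergence of Discrete Approximations for Strongly Convex Continuous Time Problems: A Sharp Condition

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a trapezoidal scheme with penalized slack variables for feasible continuous time problems with a strongly convex cost, convex Lipschitz constraints and a continuous Volterra kernel. The data are $C^1$ in the decision variable and may be continuous or of bounded variation in time. If the mesh is small enough relative to the penalty parameter $\varepsilon$, the discrete solutions converge in $L^2$ and the discrete multipliers close the duality gap. The whole sequence converges almost everywhere when the penalized optimal values satisfy a Rademacher–Menshov condition, for which an error of order $(\log\log(1/\varepsilon))^{-2-\gamma}$, $\gamma>0$, is enough. The weight in this condition cannot be lowered, even for linear-quadratic problems with $C^\infty$ data and a constant kernel. On that class, no deterministic method that reads finitely many samples of the data at each step converges almost everywhere for every problem.

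**Key Words.** Continuous time optimization, linear-quadratic problems, discrete approximation, almost everywhere convergence, Rademacher–Menshov theorem

## 1. Introduction

This paper concerns the pointwise convergence of discrete approximations to continuous time problems (CTP) of the form

$$
\begin{array}{ll}
\text{Minimize} & J(x):=\displaystyle\int_0^T f(t,x(t))\,dt\\[2mm]
\text{Subject to} & (Gx)(t):=g(t,x(t))-\displaystyle\int_0^tK(t,s)x(s)\,ds\le 0,\qquad x(t)\ge0 .
\end{array}
$$

The case $f=\frac12\xi^\top Q(t)\xi+a(t)^\top\xi$, $g=B(t)\xi-c(t)$ is the linear-quadratic problem (LQCTP) of Andreani, Gonçalves and Silva [1]. They take $Q$ continuous and positive definite, $a,B,c$ of bounded variation and $K$ constant, and they apply the trapezoidal rule on nested uniform partitions. Their main result asserts that the interpolated discrete solutions converge almost everywhere to the optimal solution, provided the discrete problems are feasible and the cost is bounded on the feasible set. No constraint qualification is assumed. In this generality the assertion is false (Example 4.1). Our aim is to find how far it can be made true.

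We keep the trapezoidal rule, but allow a slack in each constraint at a quadratic price with weight $1/\varepsilon$. Let $V(\varepsilon)$ be the optimal value of the continuous problem relaxed in the same way. Under the convexity and regularity hypotheses of Sections 2 and 4, and with the mesh suitably coupled to $\varepsilon$, we prove almost everywhere convergence whenever

$$
\sum_{k\ge1}\big[V(2^{-k-1})-V(2^{-k})\big]\log^2k<\infty \tag{1}
$$

(Theorem 4.5). The problem may be nonlinear, the kernel may vary, the feasible set may be unbounded, and the partitions need be neither uniform nor nested. Condition (1) is very weak. The classical assumptions examined in Section 6 make the terms of the series decay geometrically.

Two results show the limits of this theorem. Both concern linear-quadratic problems with $Q$ the identity, $K$ constant, $C^\infty$ data and a bounded feasible set. First, the weight $\log^2k$ cannot be replaced by any nondecreasing weight $o(\log^2k)$ (Theorem 7.1). Second, no other deterministic sampling method, adaptive or not, converges almost everywhere on all these problems (Theorem 7.2).

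Discretization and duality for linear continuous time problems go back to Tyndall [15], Levinson [8] and Buie and Abrham [2]; see also Pullan [12] and Wu [17]. For a class of quadratic problems, Wen, Lur and Lu [16] obtain feasible approximations, error bounds and weak-star convergence. In optimal control, uniform error estimates are known under independence conditions on the active constraints [3, 4]. Neuenhofen and Kerrigan [11] use integral penalties to dispense with constraint qualifications, and they bound the optimality gap and the feasibility residual. The quadratic penalty path and its rates are studied in [5, 6]. I know of no earlier criterion like (1) for these problems, and of no earlier counterpart of Theorems 7.1 and 7.2.

Several of our tools are classical. Proposition 3.1 and the absence of a duality gap are standard convex analysis. The chaining in Lemma 4.3 is that of Rademacher [13] and Menshov [9], in a form that needs no orthogonality [10]. The moving logarithmic peak of Section 7 comes from Menshov's divergent orthogonal series [9, 7]. Hiding a perturbation between sample points is the usual adversary argument [14]. The main new difficulty is that, for constant $K$, the past acts on the future through only a fixed number of scalars. Lemmas 7.3 and 7.4 produce Menshov's phenomenon under this restriction.

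We write $|\cdot|$ for the Euclidean norm and for Lebesgue measure, and $\|\cdot\|$, $\langle\cdot,\cdot\rangle$ for the norm and inner product of $L^2$. The cone of nonnegative functions is $L^2_+$, and $z_+$ is the componentwise positive part. A prime is a derivative, and $\nabla f,\nabla g$ are derivatives in the second argument. Constraints hold almost everywhere.

Section 2 describes the problem and the scheme. Section 3 introduces the dual and the penalized problem. The hypotheses and convergence theorems are in Section 4, and duality is in Section 5. Section 6 verifies (1) in classical situations. Section 7 contains the examples that prove sharpness, and Section 8 has some closing comments.

## 2. The Problem and its Discretization

The decision variable is $x\in L^2([0,T];\mathbb R^N)$, and $g$ takes values in $\mathbb R^m$. Throughout the paper we assume the following.

- The kernel $K$ is continuous on $[0,T]^2$. The functions $f$ and $g$ are Borel in $t$ and $C^1$ in $\xi\in\mathbb R^N$.
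- The components of $g(t,\cdot)$ are convex, and $f(t,\cdot)-\frac\alpha2|\cdot|^2$ is convex for a fixed $\alpha>0$.
- There is $L$ with $|f(t,0)|+|g(t,0)|+|\nabla g(t,\xi)|\le L$ and $|\nabla f(t,\xi)|\le L(1+|\xi|)$.
- (CTP) has a feasible point.

Then (CTP) has a unique solution $x^*$. We put $V=J(x^*)$.

Let $\pi=\{0=t_0<\dots<t_l=T\}$ be a partition whose longest interval has length $h$. The midpoints of its intervals divide $[0,T]$ into cells $D_i\ni t_i$. For $0<\varepsilon\le1$, the discrete problem is

$$
\begin{array}{ll}
\text{Minimize} & \displaystyle\sum_i|D_i|\Big[f(t_i,x^i)+\frac{|\zeta^i|^2}{2\varepsilon}\Big]\\[2mm]
\text{Subject to} & g(t_i,x^i)-\displaystyle\sum_j\big|D_j\cap[0,t_i]\big|\,K(t_i,t_j)x^j\le\zeta^i,\qquad x^i\ge0 .
\end{array}
$$

Both sums are trapezoidal rules. The problem is always feasible and has a unique solution. For (LQCTP) it is a quadratic program.

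Let $V_{\pi,\varepsilon}$ be its value, and let $x_{\pi,\varepsilon}$ be the continuous piecewise linear interpolant of the optimal $x^i$. Let $w_{\pi,\varepsilon}\ge0$ be the step function equal to $\zeta^i/\varepsilon$ on $D_i$. Up to the weights $|D_i|$, its values are the discrete multipliers.

## 3. The Dual Problem, the Penalized Problem and Basic Results

The dual problem (D) is to maximize

$$
\varphi(w):=\min_{x\in L^2_+}\big[J(x)+\langle w,Gx\rangle\big]\qquad\text{over } w\in L^2_+ .
$$

Clearly $\varphi(w)\le V$. Put

$$
\Pi(x)=\tfrac12\|(Gx)_+\|^2,\qquad F_\varepsilon=J+\Pi/\varepsilon .
$$

Let $x_\varepsilon$ minimize $F_\varepsilon$ on $L^2_+$, and set $V(\varepsilon)=F_\varepsilon(x_\varepsilon)$ and $w_\varepsilon=(Gx_\varepsilon)_+/\varepsilon$. Let $H$ be the integral operator with kernel $k(t,s)=K(t,s)1_{s<t}$. Then

$$
\nabla F_\varepsilon(x_\varepsilon)=\nabla f(\cdot,x_\varepsilon)+\nabla g(\cdot,x_\varepsilon)^\top w_\varepsilon-H^*w_\varepsilon . \tag{2}
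$$

In Sections 3–6, $C$ denotes constants that depend only on the problem.

**Proposition 3.1.** *Let $0<\eta<\varepsilon\le1$.*

*a. We have*

$$
\tfrac\alpha2\|x_\eta-x_\varepsilon\|^2+(\eta^{-1}-\varepsilon^{-1})\,\Pi(x_\eta)\le V(\eta)-V(\varepsilon), \tag{3}
$$

$$
\alpha\|x_\eta-x_\varepsilon\|^2\le(\eta^{-1}-\varepsilon^{-1})\big(\Pi(x_\varepsilon)-\Pi(x_\eta)\big). \tag{4}
$$

*b. $V(\varepsilon)\uparrow V$ as $\varepsilon\downarrow0$, and $\frac\alpha2\|x_\varepsilon-x^*\|^2\le V-V(\varepsilon)$.*

*c. For almost every $t$, the vector $x_\varepsilon(t)$ minimizes over $\xi\ge0$ the function*

$$
f(t,\xi)-(H^*w_\varepsilon)(t)\cdot\xi+\frac1{2\varepsilon}\big|\big(g(t,\xi)-(Hx_\varepsilon)(t)\big)_+\big|^2 . \tag{5}
$$

*d. $\|x_\varepsilon\|\le C$, $\ \|w_\varepsilon\|+\|x_\varepsilon\|_\infty\le C\varepsilon^{-1/2}$ and $\|w_\varepsilon\|_\infty\le C\varepsilon^{-3/2}$.*

**Proof.** Strong convexity gives $F_\varepsilon(x_\eta)\ge V(\varepsilon)+\frac\alpha2\|x_\eta-x_\varepsilon\|^2$, which is (3). Adding the same inequality with $\varepsilon$ and $\eta$ exchanged gives (4).

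Since $V(\varepsilon)\le V$ and $J$ is coercive, $\|x_\varepsilon\|\le C$ and $\Pi(x_\varepsilon)\le C\varepsilon$. By (3), $x_\varepsilon$ converges in $L^2$ as $\varepsilon\downarrow0$. The limit is feasible and its cost is at most $\lim V(\varepsilon)\le V$. Hence it is $x^*$, and b follows from (3).

The inequality $\langle\nabla F_\varepsilon(x_\varepsilon),x-x_\varepsilon\rangle\ge0$ for all $x\in L^2_+$ localizes to almost every $t$. By (2), the local inequality is the optimality condition for the convex function (5). This proves c.

The bound on $\Pi$ gives $\|w_\varepsilon\|\le C\varepsilon^{-1/2}$. Thus $\|H^*w_\varepsilon\|_\infty\le C\varepsilon^{-1/2}$, and also $\|Hx_\varepsilon\|_\infty\le C$. Comparison with $\xi=0$ in (5) yields

$$
\tfrac\alpha2|x_\varepsilon(t)|^2\le C\varepsilon^{-1/2}|x_\varepsilon(t)|+C\varepsilon^{-1}.
$$

The two uniform bounds follow. $\square$

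## 4. Hypotheses and Convergence Results

Let $\pi_n$ be partitions of mesh $h_n$, and let $0<\varepsilon_n\le1$. We abbreviate $x_{\pi_n,\varepsilon_n}$, $w_{\pi_n,\varepsilon_n}$, $V_{\pi_n,\varepsilon_n}$ to $x_n,w_n,V_n$. Put

$$
d_k=V(2^{-k-1})-V(2^{-k})\ge0 .
$$

We use three hypotheses.

**(A1)** There are a modulus of continuity $\omega$ of $K$ (for the maximum norm on $[0,T]^2$) and a nondecreasing function $\nu:[0,T]\to\mathbb R$ such that, with $\Delta(s,t)=\omega(|s-t|)+|\nu(s)-\nu(t)|$,

$$
|f(s,0)-f(t,0)|+|g(s,0)-g(t,0)|+|\nabla g(s,\xi)-\nabla g(t,\xi)|\le\Delta(s,t),
$$

$$
|\nabla f(s,\xi)-\nabla f(t,\xi)|\le\Delta(s,t)(1+|\xi|).
$$

**(A2)** $\varepsilon_n\to0$ and $\delta(h_n)\varepsilon_n^{-5/2}\to0$, where $\delta(h)=\omega(h)+h^{1/2}$.

**(A3)** $\sum_{k\ge1}d_k\log^2k<\infty$.

For (LQCTP), hypothesis (A1) holds if each of $Q,a,B,c$ is the sum of a continuous function and a function of bounded variation. It therefore covers the data of [1]. Hypothesis (A2) can be met for any partitions with $h_n\to0$, by taking $\varepsilon_n=\min\{1,\delta(h_n)^{1/3}\}$.

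Hypothesis (A3) is condition (1). The series $\sum d_k$ always converges. Summation by parts shows that (A3) holds if

$$
V-V(\varepsilon)=O\big((\log\log(1/\varepsilon))^{-2-\gamma}\big)\quad\text{for some }\gamma>0 .
$$

**Example 4.1.** The slack variables cannot be omitted. Let $T=N=1$, $Q=1$, $a=0$ and $B=0$, and impose

$$
\int_0^tx(s)\,ds=(t-\tfrac12)_+,\qquad x\ge0,
$$

writing the equality as two inequalities. The only feasible point is $x^*=1_{[1/2,1]}$.

Take $2^n$ equal intervals and no slack. The trapezoidal equations and the sign constraint force $x^i=0$ for $t_i\le\frac12$, and $x^i+x^{i+1}=2$ from then on. So each discrete problem has exactly one feasible point, and hypotheses (H1)–(H3) of [1] hold. On $[\frac12,1]$ the interpolants are sawtooth functions with nodal values $0,2,0,2,\dots$. They are bounded and their $L^1$ distance from $x^*$ is $\frac14$. No subsequence converges to $x^*$ almost everywhere.

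This problem does satisfy (A3). Indeed, $e(t)=\int_0^t(x_\varepsilon-x^*)$ obeys $\|e\|_\infty^2\le2\|e\|\|e'\|\le C\varepsilon^{1/2}$. Hence $V-V(\varepsilon)\le\langle x^*,x^*-x_\varepsilon\rangle\le2\|e\|_\infty\le C\varepsilon^{1/4}$.

Two lemmas precede the main results. The first compares the discrete and penalized problems. Extend $\nu$ by constants outside $[0,T]$ and put $\Delta_h(t)=\omega(h)+\nu(t+h)-\nu(t-h)$. Then

$$
\|\Delta_h\|\le C\delta(h),\qquad \Delta_h(t)\le C(t)\,\delta(h)\quad\text{for almost every }t. \tag{6}
$$

The first bound holds because $\nu(t+h)-\nu(t-h)$ is bounded and has integral $O(h)$. The second holds wherever $\nu$ is differentiable.

**Lemma 4.2.** *Assume (A1) and write $\delta=\delta(h)$. Then*

$$
|x_{\pi,\varepsilon}(t)-x_\varepsilon(t)|\le C\varepsilon^{-5/2}\big(\delta+\Delta_h(t)\big)\quad\text{a.e.},
$$

$$
\|w_{\pi,\varepsilon}-w_\varepsilon\|\le C\delta\varepsilon^{-5/2},\qquad |V_{\pi,\varepsilon}-V(\varepsilon)|\le C(\delta\varepsilon^{-1}+\delta^2\varepsilon^{-3}).
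$$

**Proof.** For $t\in D_i$ and $s\in D_j$ put

$$
k_\pi(t,s)=K(t_i,t_j)\,|D_j\cap[0,t_i]|\,/\,|D_j| .
$$

Suppose $|t-t_i|\le h$. For $|s-t|>2h$ we have $|k_\pi(t_i,s)-k(t,s)|\le\omega(h)$ and $|k_\pi(s,t_i)-k(s,t)|\le\omega(h)$. Both kernels are bounded, so

$$
\|k_\pi(t_i,\cdot)-k(t,\cdot)\|+\|k_\pi(\cdot,t_i)-k(\cdot,t)\|\le C\delta . \tag{7}
$$

Define $H_\pi,G_\pi,F_{\pi,\varepsilon}$ on $L^2$ by using the kernel $k_\pi$ and freezing $f,g$ at $t_i$ on $D_i$. Let $\bar x$ be the step function with the optimal values $x^i$. Then $w_{\pi,\varepsilon}=(G_\pi\bar x)_+/\varepsilon$ and $V_{\pi,\varepsilon}=F_{\pi,\varepsilon}(\bar x)$.

The gradient $\nabla F_{\pi,\varepsilon}(\bar x)$ is a step function. The discrete optimality conditions therefore show that $\bar x$ minimizes $F_{\pi,\varepsilon}$ on all of $L^2_+$. They also show that $x^i$ minimizes the analogue of (5) formed with $t_i$, $(H_\pi\bar x)(t_i)$ and $(H_\pi^*w_{\pi,\varepsilon})(t_i)$.

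Put $\tilde w=(G_\pi x_\varepsilon)_+/\varepsilon$. By (A1), (6), (7) and Proposition 3.1d, $\|\tilde w-w_\varepsilon\|\le C\delta\varepsilon^{-3/2}$. By (2), the difference $E=\nabla F_{\pi,\varepsilon}(x_\varepsilon)-\nabla F_\varepsilon(x_\varepsilon)$ satisfies

$$
\|E\|\le C\delta\big(1+\|x_\varepsilon\|_\infty+\|w_\varepsilon\|_\infty\big)+C\|\tilde w-w_\varepsilon\|\le C\delta\varepsilon^{-3/2}.
$$

Strong convexity and the two optimality conditions give

$$
\alpha\|x_\varepsilon-\bar x\|^2\le\langle\nabla F_{\pi,\varepsilon}(x_\varepsilon),x_\varepsilon-\bar x\rangle\le\langle E,x_\varepsilon-\bar x\rangle . \tag{8}
$$

Hence $\|\bar x-x_\varepsilon\|\le C\delta\varepsilon^{-3/2}$. Since $G_\pi$ is Lipschitz uniformly in $\pi$, the bound on $w_{\pi,\varepsilon}-w_\varepsilon$ follows.

Convexity and (8) also give $0\le F_{\pi,\varepsilon}(x_\varepsilon)-V_{\pi,\varepsilon}\le C\delta^2\varepsilon^{-3}$. Moreover

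$$
|F_{\pi,\varepsilon}(x_\varepsilon)-V(\varepsilon)|\le C\delta(1+\|x_\varepsilon\|_\infty^2)+\tfrac\varepsilon2\big|\|\tilde w\|^2-\|w_\varepsilon\|^2\big|\le C(\delta\varepsilon^{-1}+\delta^2\varepsilon^{-2}).
$$

This proves the estimate for the values.

Finally, let $|t-t_i|\le h$. By (7) and the bounds just obtained,

$$
|(H_\pi\bar x)(t_i)-(Hx_\varepsilon)(t)|\le C\delta\varepsilon^{-3/2},\qquad |(H_\pi^*w_{\pi,\varepsilon})(t_i)-(H^*w_\varepsilon)(t)|\le C\delta\varepsilon^{-5/2}.
$$

So the gradients of (5) and of its discrete analogue differ at $\xi=x_\varepsilon(t)$ by at most $C(\delta\varepsilon^{-5/2}+\Delta_h(t)\varepsilon^{-3/2})$. The argument of (8), applied in $\mathbb R^N$, bounds $\alpha|x^i-x_\varepsilon(t)|$ by the same quantity. The vector $x_{\pi,\varepsilon}(t)$ is a convex combination of two such $x^i$. $\square$

The second lemma controls the penalty path pointwise. Write $u_k=x_{2^{-k}}$ and $s_j=\sum_{2^j\le k<2^{j+1}}d_k$.

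**Lemma 4.3.**

*a. For each $k\ge1$ there is $O_k\in L^2$ with $\|O_k\|^2\le Cd_{k-1}$ such that, for each $\varepsilon\in[2^{-k-1},2^{-k}]$, we have $|x_\varepsilon-u_k|\le O_k$ almost everywhere.*

*b. The function $M_j=\max_{2^j\le k\le2^{j+1}}|u_k-u_{2^j}|$ satisfies $\|M_j\|^2\le C(j+1)^2s_j$.*

**Proof.** a. Divide the range $[2^k,2^{k+1}]$ of $1/\varepsilon$ into $2^l$ equal parts. Let $S_l(t)^2$ be the sum of the squared increments of $x_\varepsilon(t)$ over these parts. By (4) and then (3),

$$
\alpha\|S_l\|^2\le2^{k-l}\,\Pi(u_k)\le2^{1-l}d_{k-1}.
$$

Put $O_k=\sum_{l\ge0}S_l$. If $1/\varepsilon$ is a division point, then $x_\varepsilon-u_k$ is a sum of increments, at most one for each $l$. Hence $|x_\varepsilon-u_k|\le O_k$. By (4), the path is continuous in $L^2$, so the inequality extends to every $\varepsilon$ in the interval.

b. Divide the index range $[2^j,2^{j+1}]$ into $2^l$ equal parts, for $0\le l\le j$, and define $S_l$ from the increments of $u_k$ in the same way. By (3), $\|S_l\|^2\le2s_j/\alpha$. As before, $M_j\le\sum_{l=0}^jS_l$. $\square$

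We come to the main results. The first says what holds without (A3).

**Theorem 4.4.** *Under (A1) and (A2), $x_n\to x^*$ in $L^2$ and $V_n\to V$. Moreover, $|x_n(t)-x^*(t)|=o(\log\log(1/\varepsilon_n))$ for almost every $t$.*

**Proof.** The first two assertions follow from Lemma 4.2, (6) and Proposition 3.1b. Lemma 4.2 and (6) also give

$$
|x_n(t)-x_{\varepsilon_n}(t)|\le C(t)\,\delta(h_n)\varepsilon_n^{-5/2}\to0\quad\text{a.e.} \tag{9}
$$

Since $\sum\|O_k\|^2<\infty$, we have $O_k\to0$ almost everywhere. It remains to show that $u_k(t)=o(\log k)$.

The series $\sum\|M_j\|^2/(j+1)^2$ converges, so $M_j(t)=o(j)$ almost everywhere. By (3), $\sum_j|u_{2^{j+1}}(t)-u_{2^j}(t)|^2$ is finite almost everywhere, so $u_{2^j}(t)=O(\sqrt j)$. These two bounds give the claim. $\square$

**Theorem 4.5.** *Under (A1)–(A3), $x_n(t)\to x^*(t)$ for almost every $t$. If moreover $V-V(\varepsilon)=O(\varepsilon^\gamma)$ and $0<\lambda<\gamma$, then*

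$$
|x_n(t)-x^*(t)|\le C(t)\big(\varepsilon_n^{\lambda/2}+\delta(h_n)\varepsilon_n^{-5/2}\big)\quad\text{for almost every }t .
$$

**Proof.** Hypothesis (A3) gives $\sum(j+1)^2s_j<\infty$. Hence $\sum\|M_j\|^2<\infty$. By Proposition 3.1b,

$$
\sum_j\|u_{2^j}-x^*\|^2\le C\sum_j\sum_{i\ge j}s_i=C\sum_i(i+1)s_i<\infty .
$$

Thus $M_j\to0$ and $u_{2^j}\to x^*$ almost everywhere, so $u_k\to x^*$ almost everywhere. Together with $O_k\to0$ and (9), this proves convergence.

Under the additional assumption, $\sum_k2^{k\lambda}(\|O_k\|^2+\|u_k-x^*\|^2)<\infty$. Therefore $O_k(t)+|u_k(t)-x^*(t)|\le C(t)2^{-k\lambda/2}$ almost everywhere, and (9) gives the rate. $\square$

## 5. Duality

We do not assume that (D) has a solution. The discrete multipliers nevertheless form a maximizing sequence.

**Theorem 5.1.** *Under (A1) and (A2), $\varphi(w_n)\to V$. In particular, (CTP) and (D) have the same optimal value.*

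**Proof.** By (2), $x_\varepsilon$ minimizes $J+\langle w_\varepsilon,G\,\cdot\rangle$ on $L^2_+$. The minimum is $J(x_\varepsilon)+\varepsilon\|w_\varepsilon\|^2\ge V(\varepsilon)$. The map $G$ is Lipschitz and $\|Gx_\varepsilon\|\le C$. So for $x,w\in L^2_+$,

$$
J(x)+\langle w,Gx\rangle\ge V(\varepsilon)+\tfrac\alpha2\|x-x_\varepsilon\|^2-C\|w-w_\varepsilon\|\big(1+\|x-x_\varepsilon\|\big).
$$

Hence $V\ge\varphi(w)\ge V(\varepsilon)-C\|w-w_\varepsilon\|-C\|w-w_\varepsilon\|^2$. Take $w=w_n$ and $\varepsilon=\varepsilon_n$, and apply Lemma 4.2. $\square$

## 6. Karush-Kuhn-Tucker Multipliers and Other Sufficient Conditions

Each of the following familiar assumptions implies much more than (A3). Case b has sign conditions of the kind used by Tyndall [15] and Levinson [8]. Case c allows pure state constraints and linearly dependent active constraints.

**Proposition 6.1.** *We have $V-V(\varepsilon)=O(\varepsilon)$ in cases a and b below, and $V-V(\varepsilon)=O(\varepsilon^{1/5})$ in case c.*

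*a. There is a Karush-Kuhn-Tucker multiplier in $L^2$, that is, some $w\in L^2_+$ with $\varphi(w)=V$.*

*b. $g(t,\xi)=B(t)\xi-c(t)$, the entries of $B,K,c$ are nonnegative, and every nonzero entry of $B(t)$ is at least a fixed $b_0>0$.*

*c. $K$ is Lipschitz, $|g(s,\xi)-g(t,\xi)|\le L|s-t|(1+|\xi|)$, and there is $\hat x\in L^2_+$ such that all components of $G\hat x$ are at most a negative constant.*

**Proof.** Write $x=x_\varepsilon$ and $e=(Gx)_+$, so that $\|e\|^2\le C\varepsilon$. In cases a and b we show that $V\le J(x)+C\|e\|$. This suffices, because $C\|e\|-\|e\|^2/(2\varepsilon)\le C^2\varepsilon/2$.

a. We have $V\le J(x)+\langle w,Gx\rangle\le J(x)+\|w\|\|e\|$.

b. Let $\kappa$ bound the row sums of $K$, and solve $b_0\psi(t)=|e(t)|+\kappa\int_0^t\psi$. Then $\psi\ge0$ and $\|\psi\|\le C\|e\|$. Put $\tilde x_j=(x_j-\psi)_+$, and fix a time $t$ and a row $i$.

If $x_j(t)\ge\psi(t)$ for some $j$ with $B_{ij}(t)>0$, then

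$$
(G\tilde x)_i(t)\le|e(t)|-b_0\psi(t)+\kappa\int_0^t\psi=0 .
$$

Otherwise $(B\tilde x)_i(t)=0$, and the constraint holds because $c,K\ge0$. So $\tilde x$ is feasible and $\|\tilde x-x\|\le C\|e\|$. Since $J$ is Lipschitz on bounded sets, the claim follows.

c. Let $\theta=\varepsilon^{1/5}$ be small. The set $E=\{|e|>\theta\}$ has measure at most $C\theta^3$, and $\{|x|>1/\theta\}$ has measure at most $C\theta^2$. Divide $[0,T]$ into intervals of length comparable to $\theta^2$, long enough that each contains a point outside both sets. Choose one such point in each interval.

For $t\in E$, let $\tilde x(t)$ be the value of $x$ at the point chosen in the interval of $t$. Elsewhere let $\tilde x=x$. Then $\|\tilde x-x\|_{L^1}\le C\theta^{3/2}$. Since $f$ is bounded below, $J(\tilde x)\le J(x)+C\theta^{-2}|E|\le J(x)+C\theta$.

The function $Hx$ is Hölder continuous with exponent $\frac12$ and constant $C$. Together with the hypothesis on $g$, this gives $G\tilde x\le C\theta$ componentwise. A convex combination of $\tilde x$ and $\hat x$, with weight $O(\theta)$ on $\hat x$, is then feasible. Its cost is at most $V(\varepsilon)+C\theta$. $\square$

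## 7. Examples

The examples of this section show that Theorem 4.5 is sharp. Let $T=1$. The unknown is

$$
X=(r,\xi,y,u,v,z)\in\mathbb R\times\mathbb R\times\mathbb R\times\mathbb R^4\times\mathbb R^4\times\mathbb R^4,
$$

and we write $\sigma=(r,y,v,z)$. Given $C^\infty$ functions $\beta:[0,1]\to\mathbb R^{10}$ and $\gamma:[0,1]\to\mathbb R$, we minimize $\frac12\|X\|^2$ subject to the bounds $\pm3$ on every component and to

$$
t\,r(t)=\int_0^tr,\qquad y(t)=\int_0^t\xi,\qquad v(t)=\int_0^tu,\qquad z(t)=\int_0^tv, \tag{10}
$$

$$
\beta(t)\cdot\sigma(t)\ge\gamma(t). \tag{11}
$$

The first equation in (10) says that $r$ is constant.

To obtain an (LQCTP), write $X=x^+-x^-$ with $x=(x^+,x^-)$ and $0\le x\le3$. Take the cost $\frac12\|x\|^2$, and write each equation as two inequalities. Then $N=30$, $m=51$, $Q$ is the identity, $a=0$, $K$ is a fixed constant matrix, and $B,c\in C^\infty$. Let $\mathcal P$ be the class of feasible problems of this form.

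Removing the common part of $x^+$ and $x^-$ lowers the cost and increases no constraint violation. So exact and penalized minimizers have the form $x=(X_+,(-X)_+)$, and we may work with $X$. In this section the terms of an approximating sequence are indexed by $i$.

**Theorem 7.1.** *Let $0<\tau<\frac14$, and let $\Psi$ be positive and nondecreasing with $\Psi(k)=o(\log^2k)$. There is a problem in $\mathcal P$, with a constant optimal solution, such that*

$$
\sum_{k\ge1}\Psi(k)\,d_k<\infty
$$

*and the following holds. For all partitions and parameters satisfying (A2) and $\sup_i\varepsilon_i/\varepsilon_{i+1}<\infty$, the discrete solutions fail to converge to $x^*$ on a set of measure at least $1-4\tau$.*

A *method* is a sequence of maps $A_i$, each of which assigns a measurable function $[0,1]\to\mathbb R^{30}$ to every problem of $\mathcal P$. Call it *finitary* if for all $P\in\mathcal P$, all $i$ and all $\eta>0$ there are a finite set $\Sigma\subset[0,1]$, an integer $\mu$ and a number $\rho>0$ with the following property. If the difference between the data of $\tilde P\in\mathcal P$ and those of $P$ has $C^\mu$ norm less than $\rho$, and vanishes on $\Sigma$ with all its derivatives, then

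$$
\big|\{|A_i(\tilde P)-A_i(P)|>\eta\}\big|<\eta .
$$

Any deterministic procedure that, for each $i$, reads finitely many values of the data or their derivatives is finitary. The points may be chosen adaptively, and the values may be processed in any way. Any method whose maps are continuous from $C^\infty$ to convergence in measure is also finitary.

**Theorem 7.2.** *No finitary method converges almost everywhere to the optimal solution for every problem in $\mathcal P$. More precisely, suppose a finitary method converges in measure to the optimal solution for every problem in $\mathcal P$, and let $0<\tau<\frac14$. Then for some problem in $\mathcal P$ with a constant optimal solution, it fails to converge to that solution on a set of measure at least $1-4\tau$.*

Both theorems come from one construction, which takes three lemmas. The first gives a kernel of finite rank in two parameters whose derivative dominates the squared difference of two logarithmic peaks.

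**Lemma 7.3.** *For $\theta<\tilde\theta$ let $U=(s-\theta)^{1/3}$ and $\tilde U=(s-\tilde\theta)^{1/3}$ be real cube roots, and put*

$$
\Gamma(s)=U^2(\tilde U-U)+U(\tilde U^2-U^2)-(\tilde U^3-U^3)-\tfrac43\big(|\tilde U|^3-|U|^3\big).
$$

*Then $|\Gamma|\le\frac43(\tilde\theta-\theta)$ and, for $s\ne\theta,\tilde\theta$,*

$$
\Gamma'(s)\ge\frac2{27}\log^2\Big|\frac{s-\theta}{s-\tilde\theta}\Big| .
$$

**Proof.** Put $q=|U/\tilde U|+|\tilde U/U|\ge2$. We have

$$
\Gamma=U^2\tilde U+U\tilde U^2-U^3-\tilde U^3+\tfrac43\big(|s-\theta|-|s-\tilde\theta|\big).
$$

Differentiation gives $\Gamma'=(q-2)(q+4)/3$ outside $[\theta,\tilde\theta]$, and $\Gamma'=q(q-2)/3$ inside. In both cases $\Gamma'\ge\frac23(q-2)\ge\frac23\log^2|U/\tilde U|$, which is the stated bound.

Thus the continuous function $\Gamma$ is increasing. Its first four terms sum to $-(U-\tilde U)^2(U+\tilde U)$, which tends to $0$ as $s\to\pm\infty$. So the limits of $\Gamma$ at $\pm\infty$ are $\pm\frac43(\tilde\theta-\theta)$. $\square$

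The next lemma builds finitely many trajectories whose component $\xi$ has a peak that moves across the time axis. Property c will certify that $X_k$ is nearly optimal under a single state constraint. Property d says that all later trajectories satisfy that constraint. Subscripts on $r,\xi,\sigma,\dots$ refer to the components of $X_k$.

**Lemma 7.4.** *Let $\Omega\subset(\tau,1)$ be a nonempty finite union of disjoint open intervals, let $r_1\in[1,2]$, and let $n\ge3$. There are $X_1,\dots,X_{n+1}$ satisfying (10), with first components $r_1\le\dots\le r_{n+1}$, and measurable functions $\ell_k:\Omega\to\mathbb R^{10}$ with the following properties. The constant $C$ depends only on $\tau$ and $\Omega$.*

*a. $r_{n+1}-r_1\le C/\log^2n$, $\ |\xi_k|\le2$, $\ |(y_k,u_k,v_k,z_k)|\le C/n$, and $X_{n+1}=(r_{n+1},0,\dots,0)$.*

*b. The set $\{\max_{k\le n}|\xi_k|\ge\tau\}$ has measure at least $(1-2\tau)|\Omega|$.*

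*c. $|\ell_k|\le Cn^5$, and the first component of $\ell_k$ is $r_k/|\Omega|$. The other components of $\ell_{n+1}$ vanish. Every $X\in L^2$ satisfying (10) obeys*

$$
\int_\Omega\ell_k\cdot\sigma=r_kr+\langle\xi_k,\xi\rangle .
$$

*d. $\ell_k\cdot(\sigma_l-\sigma_k)\ge0$ almost everywhere on $\Omega$ whenever $k\le l$.*

**Proof.** *Step 1: the peaks.* On each component $I$ of $\Omega$ choose a smooth nondecreasing function $\Phi$, equal to $0$ near the left end and to $1$ near the right end, and strictly increasing where $0<\Phi<1$. We require $|I|\Phi'\le2$ everywhere, and $|I|\Phi'\ge1$ on a subset of measure at least $(1-\tau)|I|$. Choose $\chi\in C_c^\infty(\Omega)$ equal to $1$ near the support of $\Phi'$. These choices do not depend on $n$.

Put $\theta_k=k$ for $k\le n$ and $\theta_{n+1}=2n$. Define

$$
S_0(s)=s-\frac{\sin2\pi s}{2\pi},\qquad S=S_0(n\Phi),\qquad Z(s)=\min\Big\{\log n,\ \Big(\log\frac n{|s|}\Big)_+\Big\}.
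$$

Then $0\le S\le n$ and $S'=2n\Phi'\sin^2(\pi n\Phi)$. The function $Z$ is 1-Lipschitz both in $s$ and in $\log|s|$, and $\int_{\mathbb R} Z^2\le4n$. On each $I$ set

$$
\xi_k=\frac{|I|\,\Phi'}{\log n}\,\sin(\pi n\Phi)\,Z(S-\theta_k).
$$

Let $\xi_k=0$ outside $\Omega$, and let $y_k=\int_0^t\xi_k$. Then $|\xi_k|\le2$, $|\xi_k'|\le Cn$ and $\xi_{n+1}=0$. For $t\in I$,

$$
\int_{\inf I}^t\xi_k=\frac{|I|}{n\log n}\int_0^{n\Phi(t)}\sin(\pi s)\,Z(S_0(s)-\theta_k)\,ds .
$$

The factor $Z(S_0(s)-\theta_k)$ is bounded by $\log n$ and has variation at most $2\log n$. Integration by parts therefore gives $|y_k|\le2/n$.

Suppose $|I|\Phi'(t)\ge1$ and $|\sin\pi n\Phi(t)|\ge\tau$. Choose $k\le n$ with $k-1\le n\Phi(t)\le k$. Then $|S(t)-k|\le1$, so $|\xi_k(t)|\ge\tau$. The set $\{s\in[0,1]:|\sin\pi ns|<\tau\}$ has measure at most $\tau$. Its preimage under $\Phi$ in $\{|I|\Phi'\ge1\}$ thus has measure at most $\tau|I|$. This proves b.

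*Step 2: two estimates.* Let $\kappa=7/(n\log^2n)$, and let $\Gamma_{kl}$ be the function of Lemma 7.3 for $\theta_k<\theta_l$. The formula for $S'$ and Lemma 7.3 give

$$
\tfrac12(\xi_l-\xi_k)^2\le\frac{S'\,\big(Z(S-\theta_l)-Z(S-\theta_k)\big)^2}{2n\log^2n}\le\kappa\,(\Gamma_{kl}\circ S)'\quad\text{a.e. on }\Omega. \tag{12}
$$

On $I$ put $e_k(t)=\int_{\inf I}^t\xi_k^2$, and let $e_k^I=\int_I\xi_k^2$. Let $\psi=\Phi'\circ S^{-1}$ on $(0,n)$ and $\psi=0$ elsewhere. Its variation is at most that of $\Phi'$, and

$$
e_k^I=\frac{|I|^2}{2n\log^2n}\int_{\mathbb R}\psi(s+\theta_k)Z(s)^2\,ds .
$$

Consequently $\sum_k|e_{k+1}^I-e_k^I|\le C/\log^2n$. Define

$$
r_{k+1}=r_k+2\|(\chi^2)'\|_\infty\Big[\kappa(\theta_{k+1}-\theta_k)+\sum_I|e_{k+1}^I-e_k^I|\Big]. \tag{13}
$$

Then $r_{n+1}-r_1\le C/\log^2n$.

*Step 3: the remaining components.* The only zero of $S_0$ is a triple zero at the origin. Hence $W=S_0^{1/3}$ is smooth, and $W'$ and $W''$ are bounded. Since $\theta_k$ is an integer,

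$$
U_k:=(S-\theta_k)^{1/3}=W(n\Phi-\theta_k).
$$

So $U_k$ is smooth, with $|U_k|\le Cn^{1/3}$, $|U_k'|\le Cn$ and $|U_k''|\le Cn^2$. Put

$$
Y_k=\chi\,\big(y_k,\ U_k,\ U_k^2,\ -\tfrac12e_k-\kappa U_k^3-\tfrac43\kappa|U_k|^3\big)\qquad(k\le n+1),
$$

$$
p_k=\chi\,\big(\xi_k,\ \kappa U_k^2,\ \kappa U_k,\ 1\big)\qquad(k\le n),\qquad p_{n+1}=0 .
$$

These functions have compact support in $\Omega$, and $\|Y_k\|_{W^{2,\infty}}\le Cn^3$, $\|p_k\|_{W^{1,\infty}}\le Cn$. Let

$$
z_k=n^{-4}(Y_k-Y_{n+1}),\qquad v_k=z_k',\qquad u_k=z_k'' .
$$

Then $X_k$ satisfies (10) and a. Define $\ell_k$ by

$$
\ell_k\cdot\sigma=\frac{r_k\,r}{|\Omega|}-\xi_k'\,y+n^4\big(p_k\cdot v+p_k'\cdot z\big).
$$

Under (10), the last term is the derivative of the compactly supported function $n^4p_k\cdot z$, and $-\int\xi_k'y=\langle\xi_k,\xi\rangle$. This proves c.

*Step 4: the pointwise inequality.* For $k<l$, the definitions give

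$$
p_k\cdot(Y_l-Y_k)=\xi_k(y_l-y_k)+\chi^2\big[\kappa\,\Gamma_{kl}\circ S-\tfrac12(e_l-e_k)\big].
$$

The bracket is locally constant wherever $\chi\ne1$. Differentiating, we obtain

$$
\begin{aligned}
\ell_k\cdot(\sigma_l-\sigma_k)={}&\frac{r_k(r_l-r_k)}{|\Omega|}+\Big[\kappa(\Gamma_{kl}\circ S)'-\tfrac12(\xi_l-\xi_k)^2\Big]\\
&+(\chi^2)'\Big[\kappa\,\Gamma_{kl}\circ S-\tfrac12(e_l-e_k)\Big].
\end{aligned}
$$

The second term is nonnegative by (12). Where $\chi'\ne0$, the difference $e_l-e_k$ equals $0$ or $e_l^I-e_k^I$. By Lemma 7.3 and (13), the third term is then at least $-(r_l-r_k)$. The first term is at least $r_l-r_k$. This proves d. $\square$

We now repeat this construction in stages $j=1,2,\dots$. Stage 1 starts with $\Omega_1=(\tau,1)$ and $r_1=1$. At stage $j$ we apply Lemma 7.4 to $\Omega_j$ with a large $n=n_j$, starting from the last value of $r$ in the previous stage. Call the resulting trajectories $X_{j,k}$, and let $\rho_j$ be the increase of $r$ during the stage. We omit $j$ when it is fixed.

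Divide each component of $\Omega_j$ into equal cells $D$ of length between $n^{-18}/2$ and $n^{-18}$. In the interior of each cell choose disjoint closed intervals $D^1,\dots,D^{n+1}$ of length $|D|/n^2$, called *slots*. Let $\Omega_{j+1}$ be $\Omega_j$ with these slots removed. All slots of all stages are then disjoint, and $|\Omega_{j+1}|\ge|\Omega_j|-2/n_j$.

The finitely many constants $C$ in the estimates of stage $j$ depend only on $\tau$ and $\Omega_j$, and these are fixed before $n_j$ is chosen. We take $n_j$ so large that these constants are at most $\sqrt{n_j}$, that the inequalities used below for large $n$ hold, and that

$$
n_j\ge n_{j-1}^{18},\qquad 2/n_j\le\tau2^{-j},\qquad \rho_j\big(1+\Psi(n_j^3)\big)\le2^{-j}. \tag{14}
$$

Here $n_0=2$. The last requirement can be met because $\rho_j\le C/\log^2n_j$ and $\Psi(n^3)=o(\log^2n)$. For Theorem 7.2 we take $\Psi=1$.

It follows that $|\Omega_j|\ge1-2\tau$ and that the values of $r$ increase to a limit $r_\infty\le2$. Put $X_\infty=(r_\infty,0,\dots,0)$. This function and all the $X_{j,k}$ satisfy (10) and the bounds $\pm3$.

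Order the pairs $(j,k)$ lexicographically and call them *levels*. Let $\eta_k=n^{-2}$ for $k\le n$ and $\eta_{n+1}=0$. Writing $\operatorname{av}_D$ for the mean over $D$, put

$$
\ell_{k,D}=\operatorname{av}_D\ell_k,\qquad c_{k,D}=\operatorname{av}_D(\ell_k\cdot\sigma_k)-\eta_k .
$$

The inequality of level $(j,k)$ is

$$
\ell_{k,D}\cdot\sigma(t)\ge c_{k,D}\qquad\text{for } t\in D^k\text{ and every cell } D \text{ of stage } j. \tag{15}
$$

For $k=n+1$ it reads $r(t)\ge r_{n+1}$.

**Lemma 7.5.** *Fix a level $(j,k)$.*

*a. Inequality (15) is satisfied by $X_{j,k}$, by the trajectories of all later levels, and by $X_\infty$.*

*b. Choose a nondegenerate interval $D^0\subset D^k$ in every cell, and put $\Lambda=\max_D|D|/|D^0|$. For $X\in L^2$ with $\|X\|\le2$, let $R_0$ be the $L^2$ norm of the residual of (10). Let $R_1$ be the $L^2$ norm of the violation of (15) on the union of the intervals $D^0$. Then*

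$$
\|X-X_k\|^2\le2\big(\|X\|^2-\|X_k\|^2\big)+C\eta_k+C\Lambda n^5(R_0+R_1). \tag{16}
$$

**Proof.** We begin with an observation. Suppose a function satisfies (10) and its norm is bounded by an absolute constant. Then $\|\sigma'\|\le C$, so $\sigma$ oscillates by at most $Cn^{-9}$ on each cell. Hence

$$
|\ell_{k,D}\cdot\sigma(t)-\operatorname{av}_D(\ell_k\cdot\sigma)|\le Cn^{-4}\qquad(t\in D). \tag{17}
$$

For $k=n+1$ the left side is zero, since $r$ is constant.

a. For $k=n+1$ the claim is the monotonicity of $r$. Let $k\le n$. For $X_l$ in the same stage with $l\ge k$, Lemma 7.4d and (17) give

$$
\ell_{k,D}\cdot\sigma_l(t)\ge\operatorname{av}_D(\ell_k\cdot\sigma_k)-Cn^{-4}.
$$

Now take a trajectory of a later stage, or $X_\infty$. Its first component is at least $r_{n+1}$, and its components $(y,v,z)$ have size at most $n_{j+1}^{-1/2}\le n^{-9}$. The first component of $\ell_{k,D}$ is positive. Comparison with $\sigma_{n+1}$ thus loses at most a further $Cn^{-4}$. The total loss is less than $\eta_k$.

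b. Let $\tilde X$ satisfy (10), with $\tilde r=\int_0^1r$ and with the same $\xi$ and $u$ as $X$. If $e(t)=tr(t)-\int_0^tr$, then

$$
r(t)-\tilde r=\frac{e(t)}t-\int_t^1\frac{e(s)}{s^2}\,ds .
$$

Since $\Omega_j\subset(\tau,1)$, this and the other equations of (10) give $\|\sigma-\tilde\sigma\|_{L^2(\Omega_j)}\le CR_0$.

Apply (17) to $\tilde X$ and average over $t\in D^0$. This yields

$$
\operatorname{av}_D(\ell_k\cdot\tilde\sigma)\ge c_{k,D}-\eta_k-\operatorname{av}_{D^0}\big[(c_{k,D}-\ell_{k,D}\cdot\sigma)_++Cn^5|\sigma-\tilde\sigma|\big].
$$

Multiply by $|D|$, sum over the cells and use Lemma 7.4c:

$$
r_k(\tilde r-r_k)+\langle\xi_k,\xi-\xi_k\rangle\ge-2\eta_k-C\Lambda n^5(R_0+R_1).
$$

The left side is the contribution of the first two components to $\langle X_k,X-X_k\rangle$. The other components contribute zero if $k=n+1$. If $k\le n$, they contribute at least

$$
-Cn^{-1}\|X-X_k\|\ge-\tfrac14\|X-X_k\|^2-C\eta_k .
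$$

Now (16) follows from the identity $\|X\|^2-\|X_k\|^2=2\langle X_k,X-X_k\rangle+\|X-X_k\|^2$. $\square$

It remains to encode all the levels in the single constraint (11). For each level we choose a smooth weight $b_{j,k}\ge0$, supported in the slots of that level and not identically zero on any of them. We then put

$$
(\beta,\gamma)=\sum_{j,k}\sum_D b_{j,k}\,1_{D^k}\,(\ell_{k,D},\,c_{k,D}). \tag{18}
$$

If this series converges in $C^\infty$, then $X_\infty$ is feasible by Lemma 7.5a. The levels $(j,n_j+1)$ force $r\ge r_\infty$ at every feasible point. So the optimal solution is the constant $X_\infty$, and $V=\frac12r_\infty^2\le2$.

Both proofs end with the same observation. Suppose that, for all large $j$ and all $k\le n_j$, a measurable function $\hat X_{j,k}$ satisfies

$$
\big|\{|\hat X_{j,k}-X_{j,k}|>\tau/2\}\big|\le Cn_j^{-2}. \tag{19}
$$

By Lemma 7.4b, we then have $\max_{k\le n_j}|\hat X_{j,k}-X_\infty|\ge\tau/2$ on a set of measure at least $(1-2\tau)^2-n_j^{-1/2}$. The upper limit of these sets has measure at least $1-4\tau$. Thus:

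$(*)$ *If (19) holds, then on a set of measure at least $1-4\tau$ we have $|\hat X_{j,k}(t)-X_\infty|\ge\tau/2$ for infinitely many levels.*

**Proof of Theorem 7.1.** Fix a smooth bump with values in $[0,1]$, supported in $(0,1)$ and equal to $1$ on the middle third. On each slot of level $(j,k)$, let $b_{j,k}$ be $2^{-kn_j}$ times this bump, rescaled to the slot. Stage $j$ contributes at most $C_\mu2^{-n_j}n_j^{6+20\mu}$ to the $C^\mu$ norm of (18), where $C_\mu$ depends only on $\mu$. So the series converges in $C^\infty$.

Let $X^\varepsilon$ be the penalized minimizer. Since $V(\varepsilon)\le2$, we have $\|X^\varepsilon\|\le2$ and $\Pi(X^\varepsilon)\le2\varepsilon$. We apply Lemma 7.5b to $X^\varepsilon$, with $D^0$ the middle third of $D^k$. Then $\Lambda=3n^2$ and

$$
R_0+R_1\le4\cdot2^{kn}\sqrt\varepsilon . \tag{20}
$$

*Divergence.* Let $k\le n$, and let $\varepsilon$ lie in the window

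$$
2^{-2kn-3n/2}\le\varepsilon\le2^{-2kn-n/2}.
$$

By Lemma 7.5a, $X_k$ can violate (11) only on the slots of later levels. By the choice of weights and (14), the violation there is at most $Cn^52^{-(k+1)n}$. Hence

$$
\Pi(X_k)/\varepsilon\le Cn^{10}2^{-n/2}\le n^{-2},
$$

and so $\|X^\varepsilon\|^2\le\|X_k\|^2+2n^{-2}$. By (20), $R_0+R_1\le4\cdot2^{-n/4}$. Inequality (16) now gives $\|X^\varepsilon-X_k\|^2\le Cn^{-2}$. By Chebyshev's inequality, $X^\varepsilon$ satisfies (19).

The endpoints of each window have ratio $2^{n_j}$, and the windows tend to zero. Since $\varepsilon_i\to0$ with bounded ratios $\varepsilon_i/\varepsilon_{i+1}$, every window of every sufficiently late stage contains some $\varepsilon_i$. By $(*)$, $X^{\varepsilon_i}$ fails to converge to $X_\infty$ on a set of measure at least $1-4\tau$. By (9), the same is true of the discrete solutions.

*Summability.* Use (16) and (20) with $k=n+1$. For $\varepsilon\le2^{-n^3}$ they give

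$$
V(\varepsilon)\ge\tfrac12\|X^\varepsilon\|^2\ge\tfrac12r_{n+1}^2-Cn^72^{n(n+1)}\sqrt\varepsilon\ge\tfrac12r_{n+1}^2-\varepsilon^{1/4}.
$$

Put $a_l=V-V(2^{-l})$. For $l\ge n_1^3$, apply this bound at the last stage with $n_j^3\le l$. We obtain

$$
a_l\le2^{-l/4}+2\sum_{j:\ n_j^3>l}\rho_j .
$$

Since $d_l=a_l-a_{l+1}$, summation by parts gives

$$
\sum_{l\ge1}\Psi(l)d_l\le\Psi(1)a_1+\sum_{l\ge2}\big(\Psi(l)-\Psi(l-1)\big)a_l .
$$

Apart from finitely many terms, the right side is at most $\sum_l\Psi(l)2^{-l/4}+2\sum_j\rho_j\Psi(n_j^3)$. This is finite by (14). $\square$

**Proof of Theorem 7.2.** Almost everywhere convergence implies convergence in measure, so it suffices to prove the second assertion. Number the levels $q=1,2,\dots$. We choose their weights one at a time. Let $P_q\in\mathcal P$ be the problem in which (18) contains only the first $q$ levels.

Suppose the weights up to level $q=(j,k)$ have been chosen. By Lemma 7.5a, both $X_k$ and $X_\infty$ are feasible for $P_q$. So its solution $X^{(q)}$ has norm at most $\min\{\|X_k\|,2\}$. Apply (16) with intervals $D^0$ on which $b_{j,k}>0$. Then $R_0=R_1=0$, and therefore

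$$
\|X^{(q)}-X_k\|^2\le Cn_j^{-2},
$$

however small the weight is.

Put $\eta=\min\{\tau/16,\,n_j^{-2}\}$. By convergence in measure, there is $i_q>i_{q-1}$ (with $i_0=0$) such that $A_{i_q}(P_q)$ is within $\eta$ of the solution of $P_q$ outside a set of measure $\eta$. Let $\Sigma_q,\mu_q,\rho^{(q)}$ be given by the definition of a finitary method for $P_q$, $i_q$ and $\eta$.

Choose the weight of level $q+1$ with support disjoint from $\Sigma_1\cup\dots\cup\Sigma_q$. This is possible because that set is finite. Scale the weight so that its contribution to the data has $C^{q+1}$ norm less than $2^{-q-1}$, and $C^{\mu_p}$ norm less than $2^{-q-1}\rho^{(p)}$ for every $p\le q$.

The series (18) then converges in $C^\infty$ and defines a problem $P\in\mathcal P$ with solution $X_\infty$. For each $q$, the difference between the data of $P$ and $P_q$ has $C^{\mu_q}$ norm less than $\rho^{(q)}$, and it vanishes on $\Sigma_q$ with all derivatives. Thus $A_{i_q}(P)$ is within $2\eta$ of the solution of $P_q$ outside a set of measure $2\eta$.

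Let $\hat X_{j,k}$ be the image of $A_{i_q}(P)$ under $x\mapsto x^+-x^-$, a map with Lipschitz constant $\sqrt2$. The preceding estimates and Chebyshev's inequality give (19). The conclusion follows from $(*)$. $\square$

## 8. Final Considerations

For the penalized trapezoidal scheme under (A1) and (A2), feasibility is enough for convergence in $L^2$ and for convergence of the primal and dual values. Almost everywhere convergence needs more, and the weight $\log^2k$ in (A3) is optimal in the sense of Theorem 7.1. These results also answer the second closing question of [1], on nonlinear convex problems, for strongly convex costs and Lipschitz constraints as in Section 2.

We do not claim that (A3) is necessary for an individual problem. In fact, for any single problem one can choose the $\varepsilon_n$ so sparse that $\sum_n(V-V(\varepsilon_n))<\infty$. Proposition 3.1b and (9) then give almost everywhere convergence. Theorem 7.2 shows that no rule based on finitely many samples at each step can make such a choice for all problems.

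Two questions are left open. 1) Can (A3) be dropped when $B$ and $K$ are constant, or when all data are real analytic? Our examples rely on compactly supported weights. 2) What remains true when $Q$ is only positive semidefinite?
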